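# The cost of covariance estimation in Matérn kriging: a fractional parameter count

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean zero Gaussian Matérn field is observed at $n$ independent random sites in a convex region of $\mathbb R^d$. The region is fixed, or grows so slowly that the sampling density exceeds a power of $n$. The covariance is fitted by maximum likelihood and used for kriging at a further random site. We prove that the relative increase in mean squared error, plus half the mean squared error of the logarithm of the estimated kriging variance, equals $(\lambda+o(1))/n$. Here $\lambda$ is an explicit, generally fractional, count of the parameters. With measurement error of variance $\tau^2$ and $d\le3$, the increase in mean squared error is asymptotically $md\tau^2/\{(2\nu+d)n\}$, where $\nu$ is the smoothness and $m$ the number of estimated scale, smoothness and anisotropy parameters. No predictor does better in the local minimax sense. The parameter set is compact, the range is assumed known if $d=4$, and for exact observations we discard configurations with two sites within $n^{-3}$ of each other.

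*Key words and phrases.* Adaptation, contiguity, Fisher information, infill asymptotics, kriging, Matérn model, second-order efficiency.

## 1. Introduction

The weights of a kriging predictor are computed from a covariance function, and that function is nearly always fitted to the observations which are then interpolated. How much accuracy does this cost? For a stationary autoregression the answer is classical: fitting $q$ coefficients multiplies the mean squared prediction error by about $1+q/n$, whatever their values (Akaike 1970). For densely sampled spatial data it is not clear what should replace $q$. Some covariance parameters cannot be estimated consistently (Zhang 2004), and the others converge at different rates (Chen, Simpson & Ying 2000, Tang, Zhang & Banerjee 2021).

Earlier work follows three lines. The first asks whether the cost vanishes in the limit. Stein (1988) proved that it does for a fixed misspecified covariance whose Gaussian measure is equivalent to the true one. Kirchner & Bolin (2022) characterised the fixed covariances that are uniformly asymptotically optimal. Putter & Young (2001) proposed contiguity as the corresponding condition for estimated covariances, under any degree of infilling, and singled out the Matérn model as a difficult case. Their proof treats the estimated weights as non-random in its last step, and Example 4.3 below shows that contiguity is not sufficient at a prescribed site. Bachoc (2014) proves first-order efficiency under increasing domain asymptotics.

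The second line approximates the cost by a Taylor expansion (Kackar & Harville 1984, Zimmerman & Cressie 1992). The closest result to ours is the infill expansion of Rivera (2026, Theorem 1). It assumes a stochastic expansion of the estimator, moment bounds, and negligibility of the parameters that cannot be estimated. Its leading term is an unevaluated trace.

The third line concerns the estimator itself; see Stein (1990), Kaufman & Shaby (2013) and Simas & Wallin (2026). Castruccio (2026) identifies the rates of convergence for a broad class of models and gives conditions for efficiency of maximum likelihood. These results do not determine the prediction error, which depends on the joint behaviour of the estimator and the data.

We determine the cost exactly for the anisotropic Matérn model at random sites. Suppose that the information about the $j$th parameter grows like the power $\gamma_j$ of the sampling density, the region being held fixed. Then that parameter costs $\gamma_j/n$. The exponents are as follows.

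| Parameter | Exact observations | With measurement error |
|---|---|---|
| Scale, smoothness, each anisotropy coordinate | $1$ | $d/(2\nu+d)$ |
| Range ($d\ne4$) | $(1-4/d)_+$ | $(d-4)_+/(2\nu+d)$ |
| Measurement error variance | not present | $1$ |

The total cost is shared between the predictor and its estimated variance. It does not depend on the region, the distribution of the sites, the degree of infilling, or the true scale, range and anisotropy. For $d\le3$ the range costs nothing at this order, whether or not it can be estimated consistently.

Our starting point is the observation of Putter and Young that contiguity amounts to a bound on a sum of squared eigenvalues. When the sites are exchangeable, such a total is shared among them, and each bears a part of order $1/n$. The constant is the derivative of the log determinant of the information with respect to $\log n$. The idea that parameters should be counted through this determinant is known for regression with trending regressors (Wei 1992, Ploberger & Phillips 2003).

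Section 2 states the results and derives them from three lemmas, which are proved in Section 3. Section 4 contains examples and Section 5 treats the estimated prediction error. Throughout, the model is correctly specified and the mean is known. Regular grids and pure increasing domain asymptotics are not covered.

## 2. Second-order efficiency of the estimating kriging predictor

Let $D\subset\mathbb R^d$ be bounded, open and convex, with $0\in D$. Let $p$ be a probability density on $D$, continuous and positive on its closure. The sites $X_0,\dots,X_n$ are independent with density $L^{-d}p(x/L)$ on $D_n=LD$, where $L=L_n$ satisfies
$$L\ge1,\qquad \rho:=n/L^d\ge n^{a_0}\quad\text{for some }a_0>0. \tag{2.1}$$
Infill asymptotics is the case $L=1$.

Put $Z_i=S(X_i)+\varepsilon_i$. The $\varepsilon_i$ are independent $\mathcal N(0,\tau^2)$ variables and $S$ is a mean zero stationary Gaussian field; sites, field and errors are independent. The covariance of $S$ is $\int e^{i\omega\cdot t}f_\theta(\omega)\,d\omega$, where
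$$f_\theta(\omega)=e^\beta(\kappa+\omega^Te^J\omega)^{-s},\qquad s=\nu+d/2. \tag{2.2}$$
The anisotropy matrix $J$ is symmetric with trace zero, and $\kappa^{-1/2}$ is the range. In the *exact case* it is known that $\tau=0$. In the *noisy case* $\tau>0$.

Any of the coordinates $(\beta,s,J,\kappa,\log\tau^2)$ other than $\beta$ may be known. If $d=4$ we require $\kappa$ to be known. The unknown coordinates form $\theta$, which ranges over a compact box $\Theta$ on which $\nu,\kappa>0$. The true value $\theta_0$ is an interior point. Let $\gamma_j$ be the exponents in the table, evaluated at $\nu_0$, and put
$$\lambda=\sum_j\gamma_j,$$
the sum being over the unknown coordinates.

Let $\mathcal Z_\theta$ and $\sigma_\theta^2$ be the conditional mean and variance of $Z_0$ under $\theta$, given $Z_1,\dots,Z_n$ and the sites $X=(X_0,\dots,X_n)$. Let $\hat\theta$ be a measurable maximiser over $\Theta$ of the log-likelihood $\ell$ of $Z_1,\dots,Z_n$. The efficiency ratio is
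$$\mathcal R_n=\frac{E[(\mathcal Z_{\hat\theta}-Z_0)^2\mid X]}{\sigma_{\theta_0}^2}
=1+\frac{E[(\mathcal Z_{\hat\theta}-\mathcal Z_{\theta_0})^2\mid X]}{\sigma_{\theta_0}^2}.$$
In the exact case the denominator can be arbitrarily small, and we let $\mathcal S_n$ be the event that all sites are at least $n^{-3}$ apart. Its probability is $1-O(1/n)$. In the noisy case $\mathcal S_n$ is the whole space. We write $E[Y;\mathcal S_n]$ for $E[Y1_{\mathcal S_n}]$.

**Theorem 2.1.** *Under these assumptions the limits*
$$\lambda_1=\lim nE[\mathcal R_n-1;\mathcal S_n],\qquad
\lambda_2=\lim\frac n2E\Big[\log^2\frac{\sigma^2_{\hat\theta}}{\sigma^2_{\theta_0}};\mathcal S_n\Big] \tag{2.3}$$
*exist, do not depend on the sequence $L_n$, and satisfy*
$$\lambda_1+\lambda_2=\lambda. \tag{2.4}$$
*In the exact case $\lambda_2\ge1$. In the noisy case $\lambda_2$ is $1$ if $\tau$ is estimated and $0$ otherwise, and*
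$$E(\mathcal Z_{\hat\theta}-Z_0)^2-E(\mathcal Z_{\theta_0}-Z_0)^2\sim\frac{md+m'(d-4)_+}{2\nu_0+d}\cdot\frac{\tau_0^2}{n}. \tag{2.5}$$
*Here $m$ is the number of unknown coordinates among $\beta,s,J$, and $m'$ is $1$ if $\kappa$ is estimated and $0$ otherwise.*

To state that this cost is unavoidable we need local coordinates. Let $\gamma=1$ in the exact case and $\gamma=d/(2s_0)$ in the noisy case, and set
$$W=\rho^{\gamma/d},\qquad N=(LW)^d,\qquad N_j=L^d\rho^{\gamma_j}.$$
Thus $W$ is the highest frequency that the data resolve. In the exact case $N=n$, and in the noisy case $n/N=W^{2\nu_0}$. As in Castruccio (2026), we replace $\beta$ by
$$b=\beta-2(s-s_0)\log W.$$
From now on coordinates and derivatives refer to this parametrisation.

Put $h_j=N_j^{1/2}(\theta_j-\theta_{0j})$. Call a coordinate *active* if $\gamma_j>0$ and *passive* otherwise. The only possible passive coordinate is $\kappa$, when $d\le3$. The vector $h$ contains the active $h_j$ only. Let $\theta_{n,h}$ have local coordinates $h$ and the true passive coordinate.

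**Theorem 2.2.** *Under the same assumptions, (2.3) holds with the same limits when the true parameter is $\theta_{n,h}$, uniformly for bounded $h$. If $\tilde{\mathcal R}_n(h)$ is the efficiency ratio under $\theta_{n,h}$ of any predictor based on $X,Z_1,\dots,Z_n$, then*
$$\lim_{M\to\infty}\ \liminf_{n\to\infty}\ \sup_{|h|\le M}nE[\tilde{\mathcal R}_n(h)-1;\mathcal S_n]\ \ge\ \lambda_1.$$

The proofs use the following notation. Positive constants $c,K$ may change from line to line, and $\lesssim$ denotes inequality up to a power of $\log n$. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. The *good* configurations are those in $\mathcal S_n$, less finitely many negligible sets removed in the course of the proof. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_t$ for the Schatten $t$-norm.

Given the sites, let $\mathcal H^+$ be the span of $Z_0,\dots,Z_n$, with the covariance under $\theta_0$ as inner product. Let $P$ be the projection on the span $\mathcal H$ of $Z_1,\dots,Z_n$. Let $e_i$ be the standardised error in predicting $Z_i$ from all the other variables, so that $\mathcal H^+=\mathcal H\oplus\mathbb Re_0$. The data define a standard Gaussian vector $\zeta$ in $\mathcal H$, with $\langle w,\zeta\rangle$ the observed value of $w\in\mathcal H$.

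The covariance under $\theta$ is represented by an operator $C(\theta)$ on $\mathcal H^+$, with $C(\theta_0)=I$. A bar denotes compression to $\mathcal H$. For active $j,k$ define $C_j=\partial_jC(\theta_0)$, $T(h)=\sum_jh_jN_j^{-1/2}C_j$, and
$$\Delta_{n,j}=\frac{\langle\zeta,\bar C_j\zeta\rangle-\operatorname{tr}\bar C_j}{2N_j^{1/2}},\qquad
B_{n,jk}=\frac{\operatorname{tr}\bar C_j\bar C_k}{2(N_jN_k)^{1/2}},$$
$$g_{1j}=\Big(\frac n{N_j}\Big)^{1/2}\langle PC_je_0,\zeta\rangle,\qquad
g_{2j}=\Big(\frac n{2N_j}\Big)^{1/2}\langle e_0,C_je_0\rangle.$$
So $\Delta_n$ and $B_n$ are the normalised score and information. Put $A_{in}=E[g_ig_i^T\mid X]$ and $A_n=A_{1n}+A_{2n}$. Block multiplication gives
$$\frac{\operatorname{tr}C_jC_k}{2(N_jN_k)^{1/2}}=B_{n,jk}+\frac1nA_{n,jk}. \tag{2.6}$$
Thus $A_n/n$ is the information added by one site.

Finally, fix a sufficiently small $\epsilon>0$. Let $V_n$ be the set of $\theta\in\Theta$ with $|h_j|\le n^\epsilon$ for every $j$, active or passive. Let $\theta^\circ$ be $\theta$ with its active coordinates reset to their true values, and put
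$$\Psi_1(\theta)=\sqrt n\,\frac{\mathcal Z_\theta-\mathcal Z_{\theta_0}}{\sigma_{\theta_0}},\qquad
\Psi_2(\theta)=\sqrt{\frac n2}\,\log\frac{\sigma_\theta^2}{\sigma_{\theta_0}^2}.$$

**Lemma 2.3.** *The pair $(A_{1n},g_2)$ has a limit distribution not depending on $L_n$, and $\operatorname{tr}A_n$ is uniformly integrable. In particular $A_i=\lim EA_{in}$ exists for $i=1,2$. Moreover $EB_n$ is bounded, and $\|B_n-EB_n\|\le n^{-c}$ outside a negligible event.*

*In the noisy case $A_1$ has zero $\tau$-row, $A_2$ vanishes except for a $\tau\tau$-entry $1/2$ when $\tau$ is estimated, and $\sigma_{\theta_0}^2\to\tau_0^2$ uniformly on good configurations.*

**Lemma 2.4.** *On good configurations the block of $B_n$ not involving $\tau$ is at least $cI$. The event $\mathcal S_n\cap\{\hat\theta\notin V_n\}$ is negligible.*

**Lemma 2.5.** *On good configurations the following hold.*

(i) *For bounded $h$, both $\|T(h)\|$ and $\|C(\theta_{n,h})-I-T(h)\|_2$ are $O(n^{-c})$.*

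(ii) *Outside a negligible event, uniformly on $V_n$,*
$$\ell(\theta)-\ell(\theta^\circ)=h^T\Delta_n-\tfrac12h^TB_nh+O(n^{-c}).$$

(iii) *On $V_n$ we have $\Psi_i(\theta)=u_i(\theta)\{h^Tg_i+R_i(\theta)\}$. The $u_i$ are bounded functions of $\theta$ and the sites, and $\sup_{V_n}|u_i-1|\to0$ in probability. Also $\sup_{V_n}R_i^2\to0$ in mean under $\theta_{n,h'}$, uniformly for bounded $h'$.*

**Proof of Theorems 2.1 and 2.2.** We first evaluate the information. Put $A=A_1+A_2$. Keep $L=L_n$ and consider a sample of size $k\le n$. The quantity $N_j$ changes by the factor $(k/n)^{\gamma_j}$. The $s$-derivative at fixed $b$ for sample size $n$ equals that for sample size $k$ plus $2(\gamma/d)\log(n/k)\,\partial_b$.

Hence the normalised gradient for size $n$ is $(k/n)^{\Gamma/2}$ times that for size $k$. Here $\Gamma$ has diagonal $(\gamma_j)$ and, if $s$ is unknown, the single further entry $\Gamma_{sb}=-4\gamma/d$. In particular $\operatorname{tr}\Gamma=\lambda$.

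Write $\Phi_x(Y)=x^{\Gamma/2}Yx^{\Gamma^T/2}$, and let $A_{(k)},B_{(k)}$ be the matrices for size $k$. For $k_0=\lceil xn\rceil$ with $0<x<1$, summing (2.6) gives
$$EB_n=\Phi_{k_0/n}(EB_{(k_0)})+\sum_{k_0\le k<n}\frac1k\Phi_{k/n}(EA_{(k)}).$$
Every sequence of pairs $(k,L_n)$ in this sum satisfies (2.1) with $a_0/2$. By Lemma 2.3, $EA_{(k)}\to A$ uniformly and $EB_{(k_0)}$ is bounded. Letting $n\to\infty$ and then $x\to0$ we get
$$EB_n\to B=\int_0^1\Phi_x(A)\,\frac{dx}x.$$
Integrating the derivative of $\Phi_x(A)$ over $(0,1)$ yields
$$A=\tfrac12(\Gamma B+B\Gamma^T).$$
If $\tau$ is estimated, it forms a separate block of $B$, equal to $1/2$. So $B$ is positive definite by Lemma 2.4, and
$$\operatorname{tr}(B^{-1}A)=\operatorname{tr}\Gamma=\lambda. \tag{2.7}$$
We may assume that $B_n\to B$ uniformly on good configurations.

Next we find the limit experiment. For a symmetric operator $U$ of small norm and a vector $w$, diagonalisation gives
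$$\log E\exp\big\{\tfrac i2(\langle\zeta,U\zeta\rangle-\operatorname{tr}U)+i\langle w,\zeta\rangle\big\}
=-\tfrac14\|U\|_2^2-\tfrac12|w|^2+O\big(\|U\|(\|U\|_2^2+|w|^2)\big).$$
By Lemmas 2.3 and 2.5(i), $(\Delta_n,g_1,g_2)$ therefore converges in distribution under $\theta_0$. In the limit $\Delta\sim\mathcal N(0,B)$ is independent of $(g_1,g_2)$, and $Eg_ig_i^T=A_i$.

Let $h_n\to h$, write $\theta_n=\theta_{n,h_n}$, and let $\mathcal L_n$ be the likelihood ratio of $\theta_n$ to $\theta_0$. By Lemma 2.5(ii), $\mathcal L_n$ converges jointly with these variables to $\exp(h^T\Delta-\frac12h^TBh)$. On good configurations $\bar C(\theta_n)-I$ has bounded Hilbert–Schmidt norm and vanishing operator norm. Hence every conditional moment of $\mathcal L_n$ is eventually bounded, and negligible events remain negligible under $\theta_n$.

Gaussian moment bounds show that $Y_n=\mathcal L_n|g_i|^2(1+|\Delta_n|^2)$ satisfies $E[Y_n^2\mid X]\le K(\operatorname{tr}A_n)^2$ on good configurations. Therefore $Y_n$ is uniformly integrable there.

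On $\mathcal S_n$ all covariance matrices in the model have eigenvalues between $n^{-K}$ and $n^K$, by (3.5) below. Thus $\sup_\Theta|\Psi_i|\le n^K(1+|\zeta|)$, and negligible events do not affect our expectations.

Outside such an event $\hat\theta\in V_n$ and $|B_n^{-1}\Delta_n|\le n^\epsilon$. Compare $\hat\theta$ with the point having the same passive coordinate and $h=B_n^{-1}\Delta_n$. Lemma 2.5(ii) gives $\hat h=B_n^{-1}\Delta_n+O(n^{-c})$. By Lemma 2.5(iii) and uniform integrability,
$$E_{\theta_n}\big[\{\Psi_i(\hat\theta)-\Psi_i(\theta_n)\}^2;\mathcal S_n\big]\to
E\Big[e^{h^T\Delta-h^TBh/2}\{g_i^T(B^{-1}\Delta-h)\}^2\Big]=\operatorname{tr}(B^{-1}A_i).$$
Since $\sigma_{\theta_n}/\sigma_{\theta_0}\to1$ uniformly by Lemma 2.5(i), this proves (2.3) and its uniform version, with $\lambda_i=\operatorname{tr}(B^{-1}A_i)$. Now (2.7) is (2.4).

In the exact case $C_b=I$, so $B_{bb}=A_{2,bb}=1/2$, and the Cauchy–Schwarz inequality gives $\lambda_2\ge A_{2,bb}/B_{bb}=1$. The assertions for the noisy case follow from the second part of Lemma 2.3.

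For the lower bound, let $\pi$ be a finitely supported prior for $h$. Up to a factor $1+o(1)$, the $\pi$-average of the risk is at least the expectation under $\theta_0$, over good configurations, of
$$\min_{y\in\mathbb R}\sum_h\pi(h)\,\mathcal L_n(h)\{y-\Psi_1(\theta_{n,h})\}^2.$$
This is a nonnegative continuous function of variables that converge in distribution. Apply Fatou's lemma and the independence of $\Delta$ and $g_1$. The lower limit is at least the Bayes risk for estimating $h$ from a $\mathcal N(h,B^{-1})$ observation, under the quadratic loss with matrix $A_1$. The supremum of these Bayes risks over $\pi$ is $\operatorname{tr}(B^{-1}A_1)=\lambda_1$; see van der Vaart (1998, Chapter 8). □

## 3. Local limits and likelihood bounds

Unless $\theta$ is varying, $s,\nu,\tau$ now denote the true values. Write $f=f_{\theta_0}$ and $\langle\omega\rangle=1+|\omega|$. Let $[u]_{\mathbb B}$ be the Sobolev–Slobodeckij seminorm of order $s$ on a ball $\mathbb B$, and $[u]$ that on $\mathbb R^d$.

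We need a standard sampling inequality (cf. Narcowich, Ward & Wendland 2005). By convexity, $D_n\cap\mathbb B(y,r)$ contains a ball of radius $c_Dr$ whenever $y\in D_n$ and $r\le1$. There is a $\delta_0>0$ with the following property. Let $\mathbb B=\mathbb B(y,2r)$ be any ball, and let $Y$ be a $\delta_0r$-dense subset of a ball of radius $c_Dr$ inside it. Then
$$\|u(y+r\,\cdot)\|_{H^s(\mathbb B(0,2))}\le K\big(r^\nu[u]_{\mathbb B}+\sup_Y|u|\big). \tag{3.1}$$
Indeed, for $r=1$ some polynomial of degree less than $s$ is within $K[u]_{\mathbb B}$ of $u$ in $H^s(\mathbb B)$ (Dupont & Scott 1980), hence also uniformly. Such polynomials are controlled by their values on $Y$. Scaling gives the general case.

Fix $\chi\in C_c^\infty(\mathbb B(0,2))$ equal to one on $\mathbb B(0,1)$, and put $\chi_{y,r}=\chi((\cdot-y)/r)$. If $u$ vanishes on $Y$, then (3.1) gives
$$[\chi_{y,r}u]+r^{-s}\|\chi_{y,r}u\|_{L^2}\le K[u]. \tag{3.2}$$

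Now let $\mathcal I$ be a fixed set of at least $n/2$ indices, and suppose $r\le1$ and $\rho r^d\ge n^c$. By Chernoff's bound, outside a negligible event every ball of radius $\delta_0r/2$ in $D_n$ holds at least $c\rho r^d$ sites with index in $\mathcal I$. Choosing in each the site where $|u|$ is least, we get for all $y\in D_n$
$$\sup_{\mathbb B}u^2\le Kr^{2\nu}[u]_{\mathbb B}^2+\frac K{\rho r^d}\sum_{i\in\mathcal I,\ X_i\in\mathbb B}u(X_i)^2. \tag{3.3}$$

Identify $a=\sum a_iZ_i$ with the measure $\sum a_i\delta_{X_i}$. Put $\hat a(\omega)=\sum a_ie^{i\omega\cdot X_i}$ and $Q_\theta(a)=\operatorname{var}_\theta(a\mid X)$. Fourier inversion and the Cauchy–Schwarz inequality give, uniformly in $\theta$,
$$|a(u)|\le K\|u\|_{H^s}Q_\theta(a)^{1/2}. \tag{3.4}$$
If the sites carrying $a$ are $\delta$-separated, with $\delta\le1$, take $u=\sum a_i\chi_{X_i,\delta/4}$ to obtain
$$Q_\theta(a)\ge(c\delta^{2\nu}+\tau^2)\sum a_i^2. \tag{3.5}$$

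For a real even function $\phi$, let $T_\phi$ be the operator on $\mathcal H^+$ with quadratic form $\int\phi f|\hat a|^2$. Put $\Lambda=f\sum_l|\hat a_l|^2$, where $(a_l)$ is any orthonormal basis of $\mathcal H^+$.

**Lemma 3.1.** *For $t\ge1$ and $M\ge1$,*
$$\|T_\phi\|_t^t\le\int|\phi|^t\Lambda,\qquad \Lambda\le KL^d,\qquad\int\Lambda\le KN,\qquad E\int_{|\omega|>MW}\Lambda\le KNM^{-c}.$$

*Proof.* The first bound is Jensen's inequality in an eigenbasis of $T_\phi$, since each $f|\hat a_l|^2$ has mass at most one. Separating real and imaginary parts shows that $\Lambda\le2\sup f|\hat a|^2$, the supremum being over unit vectors. The second bound then follows from (3.4), with $u$ equal to $e^{i\omega\cdot x}$ times a cutoff at scale $L$.

In the noisy case we also have $\Lambda\le2(n+1)f/\tau^2$, which gives the remaining bounds.

In the exact case $\int\Lambda=n+1$. The expected number of sites with a neighbour within $\delta=1/(W\sqrt M)$ is at most $KnM^{-d/2}$. By (3.5), a basis for the span of the other sites contributes at most $Kn\delta^{-2\nu}\int_{|\omega|>MW}f\le KnM^{-\nu}$ to the last integral. Each further basis vector contributes at most one. □

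Put $G=\sum_{i=0}^ne_i\otimes e_i$. For an operator $U$ defined symmetrically in the sites, exchangeability gives
$$(n+1)E|Ue_0|^2=E\operatorname{tr}(U^TUG). \tag{3.6}$$
The next lemma therefore turns bounds on sums of eigenvalues into bounds at one site.

**Lemma 3.2.** *In the noisy case $\|G\|\le K$. In the exact case $E\operatorname{tr}G^k\le K_kn$ for all $k\ge1$, and $\|G\|\lesssim1$ outside a negligible event.*

*Proof.* The eigenvalues of $G$ are those of the Gram matrix of the $e_i$. That matrix is the inverse covariance matrix multiplied on both sides by the diagonal matrix of prediction standard deviations. This settles the noisy case.

In the exact case $a\mapsto u_a=\operatorname{cov}(a,S(\cdot))$ is an isometry into the reproducing kernel space of $S$, which is $H^s$ with an equivalent norm. The function $u_a$ has least norm among all functions with the same values at the sites. Also $u_{e_i}$ vanishes at every site except $X_i$.

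Let $1\le x\le\rho$ and $r=(x/\rho)^{1/d}$. Call $i$ regular if the other sites contain a set $Y$ as in (3.1) with $y=X_i$, and $\mathbb B(X_i,4r)$ holds at most $K_1x$ sites. For large $K_1$, an index is irregular with probability at most $Ke^{-cx}$.

For regular $i$, the functions $\chi_{X_i,r}u_{e_i}$ agree with $u_{e_i}$ at the sites and have bounded norm by (3.2). No point lies in more than $K_1x$ of their supports. Applying the Cauchy–Schwarz inequality inside the integrals defining the $H^s$ norm, we obtain
$$\Big|\sum_{i\text{ regular}}c_ie_i\Big|^2\le Kx\sum c_i^2.$$
By interlacing, the expected number of eigenvalues above $Kx$ is at most $Kne^{-cx}$. Both assertions follow, since $\|G\|\le n+1$ and $\rho\ge n^{a_0}$. □

The following lemma is the reason why the range costs nothing in low dimensions.

**Lemma 3.3.** *Let $d\le3$. Outside a negligible event, $\sum_i|T_\phi e_i|^2\lesssim L^dn^{-c}$ for all $\phi$ with $|\phi|\le\langle\omega\rangle^{-2}$.*

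*Proof.* Split the indices into two halves and let $\mathcal I$ be one of them. We claim that each unit vector $a$ orthogonal to $\{Z_i:i\in\mathcal I\}$ satisfies
$$|\hat a(\omega)|\le KL^{d/2}\langle\omega\rangle^Kn^{-c}. \tag{3.7}$$
The function $u=\operatorname{cov}(a,S(\cdot))$ has bounded $H^s$ norm. For $i\in\mathcal I$ we have $u(X_i)=-\tau^2a_i$, so $\sum_{\mathcal I}u(X_i)^2\le\tau^2$. Cover $D_n$ with bounded overlap by balls of radius $r=\rho^{-1/(2d)}$ centred in $D_n$. Then (3.3) gives
$$\|u\|^2_{L^2(D_n)}\le K(r^{2s}+\rho^{-1})\le Kn^{-c}.$$

To deal with the boundary we use a variational comparison in the spirit of Savaré (1998). Let $\psi(x)$ be $\cos\omega\cdot x$ or $\sin\omega\cdot x$. Consider the Hilbert space of distributions $v$ supported in $\bar D_n$ with $\|v\|_f^2=\int f|\hat v|^2<\infty$. Let $v$ represent the functional of evaluation on $\psi$. As in (3.4), $\|v\|_f\le KL^{d/2}\langle\omega\rangle^s$.

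For $\delta<1/2$, push $v$ forward by $x\mapsto(1-\delta/L)x$. Then convolve it with a fixed smooth probability density on $D$, compactly supported and rescaled to $\delta D$. By convexity the result $v_\delta$ is supported in $D_n$. Since $f$ decreases along rays,
$$\|v_\delta\|_f^2\le(1+K\delta)\|v\|_f^2,\qquad\|v_\delta\|_{L^2}\le K\delta^{-s}\|v\|_f.$$
Transferring the two operations to $\psi$ changes it and its derivatives up to order $\lceil s\rceil$ by at most $K\delta\langle\omega\rangle^K$ on $\{|x|\le KL\}$. Hence $|(v-v_\delta)(\psi)|\le K\delta L^d\langle\omega\rangle^K$, and
$$\|v-v_\delta\|_f^2=\|v_\delta\|_f^2-\|v\|_f^2+2(v-v_\delta)(\psi)\le K\delta L^d\langle\omega\rangle^K.$$
Now $|a(\psi)|\le\|v-v_\delta\|_f+|\int uv_\delta|$. Taking for $\delta$ a small negative power of $n$ proves (3.7).

The $e_i$ from one half are orthogonal to the observations in the other. Lemmas 3.1 and 3.2 and (3.7) therefore give
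$$\sum_if|\hat e_i|^2\lesssim L^d\min(1,n^{-c}\langle\omega\rangle^K).$$
Finally $|T_\phi e_i|^2\le\int\phi^2f|\hat e_i|^2$, and $\int_{|\omega|>M}\langle\omega\rangle^{-4}\le K/M$. Split the integral at a small positive power of $n$. □

**Lemma 3.4.** *On good configurations, uniformly on $V_n$, we have $\|C\|+\|C^{-1}\|\le K$ and $\|\partial^\alpha C\|\lesssim1$ for each multi-index $\alpha$. If $\alpha$ involves coordinate $j$, then $\|\partial^\alpha C\|_2^2\lesssim N_j$. If it involves a passive $\kappa$, then*
$$\|\partial^\alpha C\|_{7/4}\lesssim L^{4d/7},\qquad\sum_i|(\partial^\alpha C)e_i|^2\lesssim L^dn^{-c}.$$

*Proof.* We have $C(\theta)=T_{f_\theta/f}+(\tau^2/\tau_0^2)(I-T_1)$, the last term being absent in the exact case. The bounds for that term are immediate.

By (3.5), for large $K'$ the frequencies above $n^{K'}$ contribute at most $n^{-10}$ in operator norm to the first term and to the derivative considered. Below that frequency $f_\theta\asymp f$ on $V_n$ and $|\partial^\alpha f_\theta|\lesssim f$, with an extra factor $\langle\omega\rangle^{-2}$ if $\alpha$ involves $\kappa$. Apply Lemmas 3.1 and 3.3, noting that for $d\neq4$
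$$\int\langle\omega\rangle^{-4}\Lambda\le KL^d\int_{|\omega|\le W}\langle\omega\rangle^{-4}+KNW^{-4}\le KN_\kappa,$$
and that $\langle\omega\rangle^{-7/2}$ is integrable for $d\le3$. □

**Proof of Lemma 2.5.** Let $N_*$ be the least active $N_j$, so that $N_*\ge L^dn^c$. Part (i) follows from Lemma 3.4 and Taylor's formula.

For the other parts write $C(\theta)^{-1}=I-T(h)+F$ with $F=F_1+F_2$, where
$$F_1=C(\theta)^{-1}-C(\theta^\circ)^{-1}+T(h),\qquad F_2=-C(\theta^\circ)^{-1}\{C(\theta^\circ)-I\}.$$
For large $n$, $V_n$ is a box with sides at most $\min(K,2n^\epsilon N_j^{-1/2})$. Rescale it to the unit cube and take derivatives in the rescaled variables.

Each derivative of $C^{-1}$ is a sum of products of $C^{-1}$ and derivatives of $C$. Consider one of order at least two, involving an active coordinate $j$ and a coordinate $k$, possibly equal to $j$. By Lemma 3.4 its Hilbert–Schmidt norm is
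$$\lesssim n^{2\epsilon}(N_jN_k)^{-1/2}N_k^{1/2}\le\delta_n:=n^{2\epsilon}N_*^{-1/2}.$$
The active gradient of $F_1$ vanishes at $\theta_0$, and $F_1$ vanishes when $h=0$. Integration gives $\|\partial^\alpha F_1\|_2\lesssim\delta_n$ for every $\alpha\ge0$.

Lemma 3.4 also gives $\sum_i|(\partial^\alpha F_2)e_i|^2\lesssim n^{2\epsilon-c}$, with $c$ independent of $\epsilon$. For small $\epsilon$, Lemma 3.2 then yields
$$\sup_{V_n}\sum_i|(\partial^\alpha F)e_i|^2\le n^{-c}. \tag{3.8}$$
This property is invariant under permutation of the sites. Exchangeability therefore gives $nE|(\partial^\alpha F)e_0|^2\le n^{-c}$, the expectation being over good configurations.

Put $v=\sigma_\theta^2/\sigma_{\theta_0}^2$ and $w=(\mathcal Z_\theta-\mathcal Z_{\theta_0})/\sigma_{\theta_0}\in\mathcal H$. The kriging equations say that $C(\theta)(e_0-w)=ve_0$. Hence
$$w=vP(T(h)-F)e_0,\qquad 1-1/v=\langle e_0,(T(h)-F)e_0\rangle.$$
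This is the representation in (iii), with $u_1=v$, $u_2=\log v/(1-1/v)$ and
$$R_1=-\sqrt n\langle PFe_0,\zeta\rangle,\qquad R_2=-\sqrt{n/2}\,\langle e_0,Fe_0\rangle.$$
Sobolev's embedding on the cube bounds $\sup R_i^2$ by the integrals of finitely many squared derivatives. Under $\theta_{n,h'}$ the covariance of $\zeta$ is bounded. So the consequence of (3.8) gives $E\sup R_i^2\to0$. The ratio $v$ is bounded above and below by Lemma 3.4. It tends to one uniformly in probability, by the bound on $R_2$ and because $\|T(h)\|\lesssim\delta_n$. This proves (iii).

For (ii), put $\Omega=\bar C(\theta)^{-1}-\bar C(\theta^\circ)^{-1}$ and $U=\bar C(\theta^\circ)-I$. The argument for $F_1$ applies equally to $\bar C$. Thus $\Omega+\bar T(h)$ and its derivatives have Hilbert–Schmidt norm $\lesssim\delta_n$. In particular $\|\Omega\|\lesssim\delta_n$ and $\|\Omega\|_2\lesssim n^\epsilon$. We have
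$$2\{\ell(\theta)-\ell(\theta^\circ)\}=-\{\langle\zeta,\Omega\zeta\rangle-\operatorname{tr}\Omega\}+\{\log\det(I+(I+U)\Omega)-\operatorname{tr}\Omega\}.$$
The first term differs from $2h^T\Delta_n$ by a centred quadratic form. By Sobolev's embedding and Gaussian moment bounds, the supremum of that form is $\lesssim\delta_n$ in every $L^k$.

Since $\|U\|_2\lesssim n^\epsilon$, expansion of the logarithm shows that the second term differs from $\operatorname{tr}U\Omega-h^TB_nh$ by $\lesssim n^{2\epsilon}\delta_n$. By Hölder's inequality and Lemma 3.4,
$$|\operatorname{tr}U\Omega|\le\|U\|_{7/4}\|\Omega\|^{1/7}\|\Omega\|_2^{6/7}\lesssim n^{3\epsilon}(L^d/N_*)^{1/14}.$$
For small $\epsilon$ all these errors are $O(n^{-c})$. □

**Proof of Lemma 2.3.** Put $\xi=\omega/W$ and $q_n(\xi)=\kappa_0W^{-2}+\xi^Te^{J_0}\xi$. For an active coordinate other than $\tau$ we have $C_j=(N_j/N)^{1/2}T_{\varphi_j}$. For $b$, $s$, a coordinate of $J$, and $\kappa$, the multiplier $\varphi_j$ is respectively
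$$1,\qquad-\log q_n,\qquad-s\,\xi^T(\partial_je^J)\xi/q_n,\qquad-s/q_n.$$
The last occurs only for $d\ge5$.

*Truncation.* Let $\varphi^M$ be the restriction of one of these multipliers to $\{|\xi|<1/M\}\cup\{|\xi|>M\}$. By Lemma 3.1, for $t\in\{2,9/4\}$,
$$E\|T_{\varphi^M}\|_t^t\le KNM^{-c}.$$
Here we used that $|\xi|^{-9/2}$ is locally integrable for $d\ge5$. Taking $M=1$ shows that $EB_n$ is bounded.

Combine (3.6) with Lemma 3.2, using in the exact case Hölder's inequality with exponents $9/8$ and $9$. This gives
$$(n/N)E|T_{\varphi^M}e_0|^2\le KM^{-c}.$$
For the limit distribution and uniform integrability, it therefore suffices to treat multipliers that are uniformly bounded and converge pointwise in $\xi$.

*Rescaling.* Condition on $X_0=Lx$ with $x\in D$, and put $Y_i=W(X_i-X_0)$. The field $W^\nu S(X_0+y/W)$ has spectral density $f_n=e^{\beta_0}q_n^{-s}$, which tends to $f_\infty=e^{\beta_0}(\xi^Te^{J_0}\xi)^{-s}$. Represent its value at $y$ by $k_y=f_n^{1/2}e^{i\xi\cdot y}$, in the real Hilbert space $\mathcal K$ of Hermitian functions in $L^2$.

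For $u(y)=\int\check u(\xi)e^{-i\xi\cdot y}d\xi$ in $H^s$, put $\iota_nu=f_n^{-1/2}\check u$ and $\iota u=f_\infty^{-1/2}\check u$. Then $\iota_n$ maps $H^s$ onto $\mathcal K$, and
$$\langle\iota_nu,k_y\rangle=u(y),\qquad\iota_nu\to\iota u,\qquad[u]\asymp|\iota u|\le|\iota_nu|.$$
If $\psi\in C_c^\infty$ has vanishing moments up to order $\lceil s\rceil$, then $f_n^{1/2}\hat\psi\to f_\infty^{1/2}\hat\psi$ in $\mathcal K$. These limits are dense. Consequently, if $\iota_nu_n\to U$ weakly and $u_n\to u$ locally uniformly, then $U$ is determined by
$$\langle U,f_\infty^{1/2}\hat\psi\rangle=\int u\psi. \tag{3.9}$$

*The exact case.* On every ball, $\{Y_1,\dots,Y_n\}$ converges in total variation to a Poisson process $\Pi$ of intensity $p(x)$. By coupling and passing to subsequences, we may assume that the two eventually agree on every ball.

Let $\mathcal V_n$ be the image under $\iota_n$ of the functions vanishing at $Y_1,\dots,Y_n$. It is the orthogonal complement of $\mathcal H$ in $\mathcal K$. Let $\mathcal V$ be the closure of the image under $\iota$ of the compactly supported $H^s$ functions vanishing on $\Pi$. Each element of $\mathcal V$ is a limit of elements of $\mathcal V_n$.

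Conversely, suppose $\iota_nu_n\in\mathcal V_n$ converges weakly to $U$ along a subsequence. Almost surely $\Pi$ contains a set $Y$ as in (3.1), with $y=0$, for all large $r$. So along a further subsequence $u_n$ converges locally uniformly to some $u$ vanishing on $\Pi$. By (3.2) the vectors $\iota(\chi_{0,r}u)\in\mathcal V$ are bounded. By (3.9) they converge weakly to $U$ as $r\to\infty$. Thus $U\in\mathcal V$.

These two properties are convergence in the sense of Mosco (1969), and imply strong convergence of the orthogonal projections. The same holds with the origin added to the sites. The two limit spaces differ, because (3.1) makes evaluation at the origin a continuous nonzero functional on $\mathcal V$. Hence $e_0\otimes e_0$ converges strongly to a nonzero projection, and $e_0$ converges in $\mathcal K$ up to sign.

It follows that $\langle P\varphi e_0,P\varphi'e_0\rangle$ and $\langle e_0,\varphi e_0\rangle$ converge for the multipliers under consideration. They are also bounded. The limits depend only on $\Pi$.

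*The noisy case.* Put $\mu_n=N(n\tau^2)^{-1}\sum_{i\ge1}\delta_{Y_i}$ and $M_n=\int k_y\otimes k_y\,d\mu_n(y)$. Along subsequences, $\mu_n$ converges vaguely almost surely to $\mu=p(x)\tau^{-2}\,dy$.

Gaussian conditioning shows that the field component of $(n/N)^{1/2}e_0$ is $U_n/\sigma_{\theta_0}$, where
$$U_n=(I+M_n)^{-1}k_0,\qquad\sigma_{\theta_0}^2=\tau^2+(N/n)\langle U_n,k_0\rangle.$$
It also shows that the projection of any $U\in\mathcal K$ on $\mathcal H$ has squared norm $\langle U,U-(I+M_n)^{-1}U\rangle$. By (3.3) with $r=1/W$, outside a negligible event
$$\sup_{\mathbb B(0,2)}u^2\le K\Big(|\iota_nu|^2+\int u^2d\mu_n\Big). \tag{3.10}$$
Therefore $|U_n|^2\le\langle U_n,k_0\rangle\le K$. This gives uniform integrability and the assertion about $\sigma^2_{\theta_0}$. It also gives $g_{2j}\to0$ for $j\ne\tau$. As $C_\tau=I-T_1$, we have $|C_\tau e_0-e_0|\to0$. So $A_1$ and $A_2$ have the stated form.

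It remains to show that $(I+M_n)^{-1}(U+\alpha k_0)$ converges in $\mathcal K$ for fixed $U\in\mathcal K$ and $\alpha\in\mathbb R$. This vector is $\iota_nu_n$, where $u_n$ minimises
$$\mathcal E_n(u)=|\iota_nu|^2+\int u^2d\mu_n-2\langle\iota_nu,U\rangle-2\alpha u(0).$$
Let $\mathcal E$ be the corresponding strictly convex functional with $\iota$ and $\mu$. By (3.10) both quadratic terms are bounded at $u_n$, and polynomial approximation bounds $u_n$ in $H^s$ of every ball. Along a subsequence $u_n\to u$ locally uniformly. Lower semicontinuity gives $u\in H^s$, and (3.9) gives $\iota_nu_n\to\iota u$ weakly.

Thus $\liminf\mathcal E_n(u_n)\ge\mathcal E(u)$, whereas $\mathcal E_n\to\mathcal E$ on the dense set $C_c^\infty$. So $u$ is the minimiser of $\mathcal E$ and the minima converge. This forces $|\iota_nu_n|\to|\iota u|$, which is strong convergence.

*Concentration.* Fix $h$ and put $Y=h^TB_nh=\frac12\|\bar T(h)\|_2^2$. Let $Y^{(i)}$ be its value with site $i$ deleted. Applying (2.6) and the definition of $G$ to the sites $1,\dots,n$ gives
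$$\sum_i(Y-Y^{(i)})^2\le\sum_i|\bar T(h)e_i|^4\le\|G\|\,\|T(h)\|^2\|T(h)\|_2^2.$$
The proof of Lemma 3.4 bounds the two norms of $T(h)$ for every configuration, provided that in the exact case $\log n$ is replaced by $\log(n/\delta)$. Here $\delta$ is the least distance between sites, capped at one. All moments of $\log(n/\delta)$ and $\|G\|$ are $\lesssim1$. So the displayed sum is $\lesssim1/N_*$ in every $L^k$.

The $i$th martingale difference of $Y$ is a difference of two conditional expectations of $Y-Y^{(i)}$. Burkholder's inequality and the inequality of E. M. Stein (1970) for conditional expectations give, for $k\ge2$,
$$\|Y-EY\|_{L^k}\le K_k\Big\|\Big(\sum_i(Y-Y^{(i)})^2\Big)^{1/2}\Big\|_{L^k}\lesssim N_*^{-1/2}.$$
Markov's inequality and polarisation complete the proof. □

Finally we show that the likelihood has no distant maxima. Let $t_i$ be the eigenvalues of $\bar C(\theta)$, and put
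$$\mathcal D(\theta)=\sum_i\Big(\frac{t_i-1}{t_i+1}\Big)^2,\qquad z_w(\theta)=\big(\beta-2(s-s_0)\log w,\ s,\ J,\ \kappa/w^2,\ \tau^2\big).$$

**Lemma 3.5.** *There is a constant $w_0$ with the following property. If $w=w_n\in[w_0,W]$ and $Lw$ exceeds a positive power of $n$, then outside a negligible event*
$$\mathcal D(\theta)\ge c(Lw)^d\min\{1,|z_w(\theta)-z_w(\theta_0)|^2\}\qquad\text{for all }\theta\in\Theta.$$

*Proof.* Multiply all sites by $w$, and write $z=(b,s,J,\kappa')$ for the first four components of $z_w$. We take $w_0$ so large that $\kappa'\le1$. Fix an integer $k\ge\max_\Theta s+2$. A *contrast* is a finitely supported signed measure annihilating polynomials of degree less than $k$. For a contrast carried by the sites,
$$w^{2\nu_0}Q_\theta(a)=F_a(z)+w^{2\nu_0}\tau^2\sum a_i^2,\qquad F_a(z)=e^b\int(\kappa'+\xi^Te^J\xi)^{-s}|\hat a|^2d\xi.$$
The function $F_a$ is continuously differentiable up to $\kappa'=0$.

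*Choice of contrasts.* Fix a nonzero contrast $a^1$. Since $F_{a^1}\asymp e^b$, it differs from its true value by at least $c(1+e^b)$ when $b$ lies outside some bounded interval.

Inside that interval, consider the contrasts $a^1*(\delta_0+\delta_y)$, $y\in\mathbb R^d$, where $\delta_y$ is a point mass. By uniqueness of Fourier transforms, their values $F_a(z)$ determine the function $e^b(\kappa'+\xi^Te^J\xi)^{-s}$, and their differentials determine its differential. The growth of this function at infinity identifies $s$. Its $(-1/s)$th power is a quadratic polynomial, which identifies $b,J,\kappa'$ because $\det e^J=1$. The same reasoning applies to differentials.

By compactness, finitely many contrasts $a^1,\dots,a^r$ define an injective immersion, hence a bi-Lipschitz map. With $x=(1+e^b)\min(1,|z-z_0|)$ we obtain, for all $z$,
$$cx\le\sum_{l=1}^r|F_{a^l}(z)-F_{a^l}(z_0)|\le Kx. \tag{3.11}$$

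Add a unisolvent set to the supports, with zero weights. If the support points move by at most $\eta$, an $O(\eta)$ change of weights restores a contrast. Any average $\tilde a$ of such perturbations of $a^l$ satisfies
$$|\hat{\tilde a}-\hat a^l|\le K\min(|\xi|^k,\eta\langle\xi\rangle,1).$$
By dominated convergence, $e^{-b}F_{\tilde a}$ tends to $e^{-b}F_{a^l}$ in $C^1$ as $\eta\to0$. Fix $\eta$ so small that (3.11) holds for all such averages and the $\eta$-balls around distinct support points are disjoint.

*Placing the contrasts.* Divide space into congruent cubes, each holding a translate of these balls. Each ball in $wD_n$ has expected occupancy at least $c\rho/w^d$. This is at least $c$ in the exact case and $cw^{2\nu_0}$ in the noisy case.

Put $n_1=1$ in the exact case and $n_1=\lfloor c'w^{2\nu_0}\rfloor$ in the noisy case, with $c'$ small. Call a cube usable if each of its balls holds at least $n_1$ of the observed sites. Retaining only the first $\mathrm{Poisson}(n/2)$ sites makes the cubes independent. Chernoff's bound then shows that, outside a negligible event, at least $c(Lw)^d$ cubes are usable.

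In each usable cube, realise $a^l$ as an average of $n_1$ perturbations on disjoint sets of sites. Let $\pi_l$ be the absolute change in $w^{2\nu_0}Q_\theta$ from $\theta_0$ to $\theta$, and put $y=|\tau^2-\tau_0^2|$. Then $\sum_{l\ge1}\pi_l\ge cx-Ky$.

In the noisy case add a contrast $a^0$, which averages only $\lfloor w^{2\nu_0}/K_0\rfloor$ perturbations of $a^1$. It satisfies $\pi_0\ge cK_0y-Kx$. Choose $K_0$ large and then $w_0$ large. In either case we obtain
$$\sum_l\pi_l\ge c(x+y)\ge c(1+e^b)\min\{1,|z_w(\theta)-z_w(\theta_0)|\}. \tag{3.12}$$

*Combining the cubes.* For fixed $l$, the contrasts $a_{(i)}$ in the different cubes satisfy
$$w^{2\nu_0}(Q_\theta+Q_{\theta_0})\Big(\sum_ic_ia_{(i)}\Big)\le K(1+e^b)\sum c_i^2. \tag{3.13}$$
For the measurement errors this holds because the supports are disjoint. For the field it suffices, by duality, to bound $\sum_ia_{(i)}(u)^2$ when $\int|\xi|^{2s}|\check u|^2\le1$.

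Split $u=u'+u''$ into frequencies below and above one. Then $|a_{(i)}(u)|\le K\sup(|\nabla^ku'|+|u''|)$, the supremum being over cube $i$. Both $\nabla^ku'$ and $u''$ are bounded in $H^{s_1}$, where $s_1=\min_\Theta s>d/2$. Sobolev's embedding on each cube proves (3.13).

Now $\mathcal D(\theta)$ is the squared Hilbert–Schmidt norm of the form $Q_\theta-Q_{\theta_0}$ relative to $Q_\theta+Q_{\theta_0}$. By (3.13), the sum of $\pi_l^2$ over the cubes is at most $K(1+e^b)^2\mathcal D(\theta)$. Comparison with (3.12) proves the lemma. □

**Proof of Lemma 2.4.** For fixed $n$ we have $\mathcal D(\theta_{n,h})=\frac12h^TB_nh+o(|h|^2)$ as $h\to0$. Lemma 3.5 with $w=W$ gives the first assertion.

We claim that $\mathcal D\ge cn^\epsilon$ outside $V_n$, on good configurations. If $|h_j|>n^{\epsilon/2}$ for an active coordinate other than $\tau$, use Lemma 3.5 with $w=W$. If this holds for a passive $\kappa$, then $L^d\ge cn^\epsilon$ and we use $w=w_0$.

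In the remaining case $|h_\tau|>n^\epsilon$. By Lemma 3.4, the other coordinates change $\bar C$ by $\lesssim n^{\epsilon/2}$ in Hilbert–Schmidt norm. The change due to $\tau$ is $(\tau^2/\tau_0^2-1)(I-\bar T_1)$. Its norm is at least $cn^\epsilon$, because $\|T_1\|_2^2\le KN=o(n)$. As $\bar C(\theta)$ is bounded, the claim follows.

The Hellinger affinity between $\theta$ and $\theta_0$ is
$$\prod_i\Big\{1-\Big(\frac{t_i-1}{t_i+1}\Big)^2\Big\}^{1/4}\le e^{-\mathcal D(\theta)/4}.$$
So for each $\theta\notin V_n$, the conditional probability that $\ell(\theta)\ge\ell(\theta_0)-1$ is at most $2\exp(-cn^\epsilon)$. By (3.5), $|\nabla\ell|\le n^K$ on $\Theta$ unless $|\zeta|^2>2n$, which is a negligible event. A union bound over a net of $\Theta\setminus V_n$ with polynomially many points completes the proof. □

## 4. Examples

**Example 4.1. Exponential covariance functions.** Take $d=1$ and $\nu=1/2$, with scale and range unknown. This is the model of Example 4.2 of Putter & Young (2001), here sampled at random sites.

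For exact observations $\lambda=1$, so $\lambda_1=0$ and $\lambda_2=1$. The estimating kriging predictor loses only $o(1/n)$, and the whole cost falls on the estimated variance. With measurement error, the mean squared error increases asymptotically by $\tau^2/(2n)$.

Both conclusions hold for every degree of infilling allowed by (2.1). This includes $L=1$, where the range cannot be estimated consistently, and $L=n^{1/2}$, where Lemma 2.4 shows that it can.

**Example 4.2. The full Matérn model in the plane.** Let scale, smoothness, range, both anisotropy coordinates and the measurement error variance be unknown. Then $m=4$, and (2.5) reads
$$E(\mathcal Z_{\hat\theta}-Z_0)^2-E(\mathcal Z_{\theta_0}-Z_0)^2\sim\frac{4\tau^2}{(\nu+1)n}.$$
The same holds with $S(X_0)$ in place of $Z_0$. Knowing the smoothness would save exactly a quarter of this amount, and knowing the range would save none of it.

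For exact observations $\lambda=4$ and $\lambda_2\ge1$. The expected relative increase on $\mathcal S_n$ is then at most $(3+o(1))/n$, whatever the smoothness.

**Example 4.3. Contiguity at a prescribed site.** Without exchangeability, a single site can bear a fixed part of the total discrepancy. Let $C(t)=e^{-|t|}$, $x_0=0$ and $x_i=2^{-i}$. Use the deterministic working covariance $C_n(t)=C(t)+2^{-n}1_{\{t=0\}}$. Let $\Sigma_n$ be the true covariance matrix at $x_0,\dots,x_n$.

By the Markov property, $\operatorname{tr}\Sigma_n^{-1}\le K2^n$. The eigenvalues of $2^{-n}\Sigma_n^{-1}$ are thus nonnegative with bounded sum. Hence the two Gaussian laws are mutually contiguous, and their variances are uniformly comparable.

Under $C$ the nearest observation $Z(x_n)$ is asymptotically efficient, with mean squared error of order $2^{-n}$. Suppose that the simple or ordinary kriging predictor based on $C_n$ were also efficient. It would then differ from $Z(x_n)$ by $o(2^{-n})$ in mean square, under both laws.

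Under $C_n$ its error is uncorrelated with $Z(x_n)-Z(x_{n-1})$. The covariance of this increment with $Z(x_n)-Z(0)$ would therefore be $o(2^{-n})$. Direct calculation gives $2^{-n}+O(4^{-n})$, a contradiction. So Theorem 2.1 of Putter & Young (2001), which allows such measurement error terms, needs a further hypothesis.

## 5. Estimation of prediction error

In practice one reports the distribution $\mathcal N(\mathcal Z_{\hat\theta},\sigma^2_{\hat\theta})$ in place of $\mathcal N(\mathcal Z_{\theta_0},\sigma^2_{\theta_0})$. Let $\mathrm{KL}_n$ be the Kullback–Leibler divergence of the reported distribution from the true one, with the expectation taken under the true one. Its mean is the loss in logarithmic score caused by estimation.

**Corollary 5.1.** *Under the assumptions of Theorem 2.1,*
$$nE\Big[\Big(\frac{\sigma^2_{\hat\theta}}{\sigma^2_{\theta_0}}-1\Big)^2;\mathcal S_n\Big]\to2\lambda_2,\qquad nE[\mathrm{KL}_n;\mathcal S_n]\to\frac\lambda2.$$

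*Proof.* With $v=\sigma^2_{\hat\theta}/\sigma^2_{\theta_0}$,
$$2n\,\mathrm{KL}_n=\Psi_1(\hat\theta)^2/v+n(\log v+1/v-1).$$
Negligible events may be discarded as in Section 2. On the remainder of $\mathcal S_n$, the ratio $v$ is bounded above and below and tends to one in probability. Hence $n(v-1)^2/2$ and $n(\log v+1/v-1)$ each equal $\Psi_2(\hat\theta)^2$ times a bounded factor tending to one in probability. The proof of Theorem 2.1 shows that the $\Psi_i(\hat\theta)^2$ are uniformly integrable there, with means tending to $\lambda_i$. □

For independent observations from a regular model with $q$ parameters, the second limit is $q/2$. In the Matérn model at dense random sites, the sum $\lambda$ of the information exponents takes the place of $q$.
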